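# A SHORT CONVERGENCE PROOF OF THE ALTERNATIVE VARIABLES ITERATION FOR THE LINEAR RESPONSE EIGENVALUE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear response eigenvalue problem asks for the $k$ smallest positive eigenvalues of a structured matrix built from two symmetric positive definite matrices. Li, Shen and Zhang proposed to solve it by alternating minimization over two blocks $U$ and $V$. Their main theorem gives linear convergence of the associated subspaces when $\lambda_k<\lambda_{k+1}$, the subproblems are solved exactly, and the initial angle is below an explicit threshold. In this paper, we prove this theorem, with the same threshold and rate, by one comparison of two diagonal quadratic forms. The proof uses no explicit formula for the iterates and no intermediate estimate of the angles. The assertion on $U$ is proved from the initial index when the two subproblems are exchanged, as in the original derivation, and from the next index otherwise; an example shows that this distinction is necessary. We also give a short proof of the accompanying bound for the Ritz values, with an explicit remainder.

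*2010 Mathematics Subject Classification.* Primary: 65F15; Secondary: 15A18.

*Key words and phrases.* Linear response eigenvalue problem, alternating minimization, canonical angles, quadratic forms, Ritz values.

## 1. Introduction

Excitation energies of a many-particle system are often computed in the random phase approximation. They then appear as the smallest positive eigenvalues of $\left[\begin{smallmatrix}A&B\\-B&-A\end{smallmatrix}\right]$, where $A,B\in\mathbb R^{n\times n}$ are symmetric and both $K=A-B$ and $M=A+B$ are positive definite [1, 13]. An orthogonal change of variables brings this problem to the form

$$
H\begin{bmatrix}y\\x\end{bmatrix}:=\begin{bmatrix}0&K\\M&0\end{bmatrix}\begin{bmatrix}y\\x\end{bmatrix}=\lambda\begin{bmatrix}y\\x\end{bmatrix},\tag{1.1}
$$

known as the *Linear Response Eigenvalue Problem* (LREP). The eigenvalues of $H$ are $\pm\lambda_i$ with $0<\lambda_1\le\cdots\le\lambda_n$, and the first $k<n$ of the $\lambda_i$ are wanted. Extending a principle of Thouless [13], Bai and Li [1] showed that

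$$
\sum_{i=1}^k\lambda_i=\min_{U^TV=I_k}\frac12\operatorname{tr}(U^TKU+V^TMV),\qquad U,V\in\mathbb R^{n\times k}.\tag{1.2}
$$

Block steepest descent [10], locally optimal conjugate gradient [2] and Lanczos type methods [11, 16] treat (1.1) by projection. Li, Shen and Zhang [8] instead minimize (1.2) over $U$ and $V$ in turn. Their main convergence result [8, Theorem 4.3] assumes exact minimizations and $\zeta:=\lambda_{k+1}/\lambda_k>1$. It says that, for $\zeta^{-4}\le\sigma<1$, the sine of the largest angle to the wanted subspace contracts by the factor $\sqrt\sigma$ at every step, provided its initial value is at most

$$
\tau:=\sqrt{\frac{\zeta^4\sigma-1}{\zeta^4\sigma-\sigma}}.\tag{1.3}
$$

Their proof writes the iterates in closed form, expresses two consecutive sines as extreme eigenvalues of products of $k\times k$ matrices, and compares these eigenvalues.

The iteration is an inverse power iteration, as observed in [8], so a shorter route is available from the classical theory. One solves for the iterates, symmetrizes, proves the tangent estimate for subspace iteration (see [9, Theorem 14.4.1] and [3, Theorem 8.2.2] for estimates of this kind), and converts tangents back into sines. The shortest proof of the tangent estimate known to us is the noise-free case of the argument of Hardt and Price [4, Claim 2.2 and Lemma 2.3]. It writes the tangent as a maximal quotient of the norms of two components of a vector, and bounds the two norms separately.

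In this paper, we pass directly from the hypothesis of the theorem to its conclusion. We use the same two norm bounds as [4], but insert them in a quadratic form, and apply them from the new subspace to the old one. This has two effects.

1. Only the stationarity conditions of the subproblems are needed, so the subproblems are never solved.
2. The threshold (1.3) is exactly the condition that one coefficient of a quadratic form does not exceed another. No tangent has to be introduced, shown to be finite, or converted.

The resulting estimate is the single display (4.3), and no convergence theorem is invoked. The rate itself is classical, and the description of invariant cones by quadratic forms is a standard device in hyperbolic dynamics [7, 14]. Our contribution is the shorter derivation.

We also recover the other two convergence results of [8], Theorem 4.5 and Corollary 1, which concern the Ritz values. For this we view the reciprocals of the Ritz values as singular values. A related viewpoint underlies the weighted Golub–Kahan–Lanczos method of Zhong and Xu [16], and other Rayleigh–Ritz bounds for LREP can be found in [12, 15].

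The paper proceeds as follows. Section 2 fixes coordinates and recalls canonical angles. Section 3 states the iteration and its stationarity conditions. Section 4 proves the convergence of the subspaces and then of the Ritz values. Three examples are given in Section 5, and Section 6 concludes.

## 2. Preliminary results

Throughout, $K$ and $M$ are symmetric positive definite and $1\le k<n$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\mathcal R(\cdot)$ for the range.

### 2.1. Basic results about LREP

Diagonalize $M^{1/2}KM^{1/2}=Q\Lambda^2Q^T$, with $Q$ orthogonal and $\Lambda$ a positive diagonal matrix with nondecreasing entries. Setting $X=M^{1/2}Q$ and $Y=M^{-1/2}Q$ gives the decomposition of [1]:

$$
K=Y\Lambda^2Y^T,\qquad M=XX^T,\qquad X^TY=I_n.\tag{2.1}
$$

Since $KM=Y\Lambda^2Y^{-1}$ and $\det(tI-H)=\det(t^2I-KM)$, we have $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Split $X=[X_1,X_2]$, $Y=[Y_1,Y_2]$ and $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$ after the $k$th column. The wanted deflating subspaces are $\mathcal R(X_1)$ and $\mathcal R(Y_1)$.

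### 2.2. Canonical angles

For a vector $z$ or a matrix $G$ with $n$ rows, the subscripts $1$ and $2$ denote the first $k$ and the last $n-k$ rows. For a $k$-dimensional subspace $\mathcal A\subset\mathbb R^n$, let $\mu(\mathcal A)$ be the sine of the largest canonical angle between $\mathcal A$ and $\operatorname{span}\{e_1,\dots,e_k\}$.

If $G$ is an orthonormal basis matrix of $\mathcal A$, the cosines of the angles are the singular values of $G_1$. As $G_1^TG_1+G_2^TG_2=I_k$, we have $\mu(\mathcal A)=\|G_2\|$. Thus, for $t\ge0$,

$$
\mu(\mathcal A)\le t\quad\Longleftrightarrow\quad\|z_2\|^2-t^2\|z\|^2\le0\ \text{ for all }z\in\mathcal A.\tag{2.2}
$$

By (2.1), the maps $v\mapsto X^Tv$ and $u\mapsto\Lambda Y^Tu$ carry the $M$- and $K$-inner products, respectively, to the Euclidean one. They send $\mathcal R(Y_1)$ and $\mathcal R(X_1)$, respectively, onto $\operatorname{span}\{e_1,\dots,e_k\}$. Hence the angles in these inner products (see [6]) satisfy, for $U,V\in\mathbb R^{n\times k}$ of rank $k$,

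$$
\|\sin\Theta(V,Y_1)_M\|=\mu(\mathcal R(X^TV)),\qquad\|\sin\Theta(U,X_1)_K\|=\mu(\mathcal R(\Lambda Y^TU)).\tag{2.3}
$$

## 3. The alternative variables iteration

We study the following scheme from [8], with both subproblems solved exactly.

**Algorithm 3.1.** Given $U_0,V_0\in\mathbb R^{n\times k}$ with $U_0^TV_0=I_k$, compute for $j=0,1,\dots$

$$
U_{j+1}=\operatorname*{arg\,min}_{U^TV_j=I_k}\operatorname{tr}(U^TKU),\qquad V_{j+1}=\operatorname*{arg\,min}_{U_{j+1}^TV=I_k}\operatorname{tr}(V^TMV).
$$

Each subproblem minimizes a positive definite quadratic form over a nonempty affine set. So the iterates are well defined, and the constraints give them rank $k$. In the *exchanged order*, $V_{j+1}$ is computed first, subject to $U_j^TV=I_k$, and then $U_{j+1}$, subject to $U^TV_{j+1}=I_k$.

If $p\perp\mathcal R(V_j)$ and $c\in\mathbb R^k$, then $U_{j+1}+tpc^T$ is feasible for all $t$, and stationarity at $t=0$ gives $p^TKU_{j+1}c=0$. Therefore $K\mathcal R(U_{j+1})\subset\mathcal R(V_j)$, and likewise $M\mathcal R(V_{j+1})\subset\mathcal R(U_{j+1})$.

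Put $\mathcal V_j=\mathcal R(X^TV_j)$ and $\mathcal U_j=\mathcal R(\Lambda Y^TU_j)$. By (2.1), $X^TK=\Lambda(\Lambda Y^T)$ and $(\Lambda Y^T)M=\Lambda X^T$, so the two inclusions read

$$
\Lambda\,\mathcal U_{j+1}\subset\mathcal V_j,\qquad\Lambda\mathcal V_{j+1}\subset\mathcal U_{j+1}\qquad(j\ge0).\tag{3.1}
$$

In the exchanged order, (3.1) holds with $\mathcal U$ and $\mathcal V$ interchanged.

## 4. Convergence analysis

In view of (2.3), we write

$$
\mu_j:=\|\sin\Theta(V_j,Y_1)_M\|=\mu(\mathcal V_j),\qquad\nu_j:=\|\sin\Theta(U_j,X_1)_K\|=\mu(\mathcal U_j).
$$

### 4.1. Accuracy of the deflating subspace

In this subsection $\zeta=\lambda_{k+1}/\lambda_k>1$, $\zeta^{-4}\le\sigma<1$, and $\tau\in[0,1)$ is given by (1.3). Clearing the denominator shows that, for $t\ge0$,

$$
t\le\tau\quad\Longleftrightarrow\quad1-\sigma t^2\le\sigma\zeta^4(1-t^2).\tag{4.1}
$$

**Lemma 4.1.** *Let $\mathcal A$ and $\widetilde{\mathcal A}$ be $k$-dimensional subspaces with $\Lambda^2\widetilde{\mathcal A}\subset\mathcal A$. If $t:=\mu(\mathcal A)\le\tau$, then $\mu(\widetilde{\mathcal A})\le\sqrt\sigma\,t$.*

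*Proof.* For $z\in\widetilde{\mathcal A}$, the vector $w=\lambda_k^{-2}\Lambda^2z$ lies in $\mathcal A$ and satisfies

$$
\|w_1\|\le\|z_1\|,\qquad\|w_2\|\ge\zeta^2\|z_2\|.\tag{4.2}
$$

By (4.1), (4.2) and (2.2),

$$
\begin{aligned}
\|z_2\|^2-\sigma t^2\|z\|^2&=(1-\sigma t^2)\|z_2\|^2-\sigma t^2\|z_1\|^2\\
&\le\sigma(1-t^2)\|w_2\|^2-\sigma t^2\|w_1\|^2=\sigma\big(\|w_2\|^2-t^2\|w\|^2\big)\le0.
\end{aligned}\tag{4.3}
$$

By (2.2), this is the assertion. $\square$

The main theorem follows at once.

**Theorem 4.2** ([8, Theorem 4.3]). *Let $\zeta>1$ and $\zeta^{-4}\le\sigma<1$, and let the subproblems be solved exactly.*

*(i) In Algorithm 3.1, if $\mu_0\le\tau$, then $\mu_{j+1}\le\sqrt\sigma\,\mu_j$ for all $j\ge0$. In particular, $\mathcal R(V_j)$ converges to $\mathcal R(Y_1)$ at least linearly.*

*(ii) Let $j_0=0$ for the exchanged order and $j_0=1$ for the order of Algorithm 3.1. If $\nu_{j_0}\le\tau$, then $\nu_{j+1}\le\sqrt\sigma\,\nu_j$ for all $j\ge j_0$. In particular, $\mathcal R(U_j)$ converges to $\mathcal R(X_1)$ at least linearly.*

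*Proof.* By (3.1), $\Lambda^2\mathcal V_{j+1}\subset\mathcal V_j$ for $j\ge0$ in case (i), and $\Lambda^2\mathcal U_{j+1}\subset\mathcal U_j$ for $j\ge j_0$ in case (ii). Apply Lemma 4.1 repeatedly. Its hypothesis persists because $\sigma<1$. $\square$

**Remark 1.** In [8], part (ii) is stated with a hypothesis on $U_0$ and without mention of the order. It is obtained there by symmetry, and the recurrence for $U_j$ [8, (3.6)] is derived for the exchanged order. This is our case $j_0=0$. In the order of Algorithm 3.1, $U_0$ has no influence on later iterates, and the statement with $j_0=0$ is false (Example 5.1).

In that order, however, the hypothesis of (i) already implies that of (ii), because

$$
\nu_{j+1}\le\mu_j\qquad(j\ge0).\tag{4.4}
$$

Indeed, for $z\in\mathcal U_{j+1}$ the vector $w=\lambda_k^{-1}\Lambda z\in\mathcal V_j$ has $\|w_1\|\le\|z_1\|$ and $\|w_2\|\ge\|z_2\|$. So (4.3) holds with $\sigma$ replaced by $1$ and $t=\mu_j$.

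**Remark 2.** The classical tangent estimate is a consequence of Lemma 4.1. If $t=\mu_j<1$, choose $\sigma=(\zeta^4-(\zeta^4-1)t^2)^{-1}\in[\zeta^{-4},1)$, which gives equality in (4.1). Then

$$
\frac{\mu_{j+1}^2}{1-\mu_{j+1}^2}\le\frac{\sigma t^2}{1-\sigma t^2}=\zeta^{-4}\frac{\mu_j^2}{1-\mu_j^2}.
$$

Together with (4.4), this shows that Algorithm 3.1 satisfies, whenever $\mu_0<1$,

$$
\max\{\mu_j,\nu_j\}\le\epsilon_j:=\zeta^{-2(j-1)}\frac{\mu_0}{\sqrt{1-\mu_0^2}}\qquad(j\ge1).\tag{4.5}
$$

### 4.2. Accuracy of the Ritz values

For $U^TV=I_k$, the Ritz values $\hat\lambda_1\le\cdots\le\hat\lambda_k$ are the positive eigenvalues of

$$
\begin{bmatrix}0&U^TKU\\V^TMV&0\end{bmatrix}.
$$

Their squares are the eigenvalues of $(U^TKU)(V^TMV)$. Let $s_i(\cdot)$ denote the $i$th largest singular value. We use two standard inequalities [5, Theorem 3.3.16], valid for real matrices of compatible sizes:

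$$
s_i(C+E)\ge s_i(C)-\|E\|,\qquad s_i(PCS)\le\|P\|\,s_i(C)\,\|S\|.\tag{4.6}
$$

**Theorem 4.3.** *Let $U^TV=I_k$, and suppose that $\|\sin\Theta(V,Y_1)_M\|\le\epsilon$ and $\|\sin\Theta(U,X_1)_K\|\le\epsilon$ with $\epsilon^2<1/2$. Then*

$$
\lambda_i\le\hat\lambda_i\le\frac{\lambda_i}{1-\epsilon^2(1+\lambda_i/\lambda_{k+1})},\qquad i=1,\dots,k,\tag{4.7}
$$

*and consequently*

$$
0\le\sum_{i=1}^k(\hat\lambda_i-\lambda_i)\le\frac{\epsilon^2}{1-2\epsilon^2}\sum_{i=1}^k\Big(\lambda_i+\frac{\lambda_i^2}{\lambda_{k+1}}\Big).\tag{4.8}
$$

*Proof.* Take thin QR factorizations $\Lambda Y^TU=FR$ and $X^TV=GL$. By (2.1),

$$
U^TKU=R^TR,\qquad V^TMV=L^TL,\qquad I_k=U^TV=R^T(F^T\Lambda^{-1}G)L.
$$

The matrix $R^TRL^TL$ is similar to $(LR^T)(LR^T)^T$, so the $\hat\lambda_i$ are the singular values of $LR^T=(F^T\Lambda^{-1}G)^{-1}$. Hence

$$
\hat\lambda_i^{-1}=s_i(F^T\Lambda^{-1}G)=s_i\big(F_1^T\Lambda_1^{-1}G_1+F_2^T\Lambda_2^{-1}G_2\big).
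$$

By (2.3), $\|F_2\|,\|G_2\|\le\epsilon$, and therefore $\|F_1^{-1}\|,\|G_1^{-1}\|\le(1-\epsilon^2)^{-1/2}$. The second inequality in (4.6) gives

$$
s_i(F^T\Lambda^{-1}G)\le\lambda_i^{-1},\qquad s_i(F_1^T\Lambda_1^{-1}G_1)\ge(1-\epsilon^2)\lambda_i^{-1}.
$$

Since $\|F_2^T\Lambda_2^{-1}G_2\|\le\epsilon^2/\lambda_{k+1}$, the first inequality in (4.6) now yields

$$
\frac1{\lambda_i}\ge\frac1{\hat\lambda_i}\ge\frac{1-\epsilon^2}{\lambda_i}-\frac{\epsilon^2}{\lambda_{k+1}}>0,
$$

which is (4.7). Subtract $\lambda_i$, use $1+\lambda_i/\lambda_{k+1}\le2$ in the denominator, and sum to obtain (4.8). $\square$

The lower bound in (4.7) is due to Bai and Li [1, Theorem 4.1]. Since $\lambda_i^2\le\lambda_i^3/\lambda_1$, inequality (4.8) implies the upper bound

$$
\epsilon^2\sum_{i=1}^k\Big(\lambda_i+\frac{\lambda_i^3}{\lambda_1\lambda_{k+1}}\Big)+O(\epsilon^4)
$$

established in the proof of [8, Theorem 4.5]. In the same way, the next statement implies [8, Corollary 1]. It needs no hypothesis on the angle of $U_0$ and no remainder term.

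**Corollary 1.** *Under the assumptions of Theorem 4.2(i), the Ritz values $\hat\lambda_i^{(j)}$ of $(U_j,V_j)$ satisfy, for all sufficiently large $j$,*

$$
0\le\sum_{i=1}^k\big(\hat\lambda_i^{(j)}-\lambda_i\big)\le\sigma^j\sum_{i=1}^k\Big(\lambda_i+\frac{\lambda_i^2}{\lambda_{k+1}}\Big).
$$

*Proof.* Use (4.8) with $\epsilon=\epsilon_j$ from (4.5). If $\sigma>\zeta^{-4}$, then $\epsilon_j^2=O(\zeta^{-4j})=o(\sigma^j)$. If $\sigma=\zeta^{-4}$, then $\mu_0=\tau=0$ and $\epsilon_j=0$. $\square$

## 5. Examples

Take $n=2$, $k=1$, $K=\operatorname{diag}(1,4)$ and $M=I_2$. Then $X=Y=I_2$, $\Lambda=\operatorname{diag}(1,2)$, $\zeta=2$ and $\tau^2=(16\sigma-1)/(15\sigma)$.

**Example 5.1** (The order matters in Theorem 4.2(ii)). Let $\sigma=1/2$, $U_0=[1,1]^T$ and $V_0=e_2$. Then $U_0^TV_0=1$ and $\nu_0^2=4/5<14/15=\tau^2$. Algorithm 3.1 nevertheless gives $U_j=V_j=e_2$, and so $\nu_j=1$, for every $j\ge1$.

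**Example 5.2** (The threshold is sharp). Let $U_0=V_0=[\sqrt{1-t^2},\,t]^T$ with $0<t\le1$. Then $\mu_0=t$, and $V_1$ is a multiple of $[\sqrt{1-t^2},\,t/4]^T$. Hence $\mu_1^2=t^2/(16-15t^2)$, and $\mu_1\le\sqrt\sigma\,\mu_0$ holds exactly when $t\le\tau$.

**Example 5.3** (The upper bound in (4.7) is attained). Let $\epsilon^2<1/2$ and

$$
U=\begin{bmatrix}\sqrt{1-\epsilon^2}\\ \epsilon/2\end{bmatrix},\qquad V=\frac1{1-\frac32\epsilon^2}\begin{bmatrix}\sqrt{1-\epsilon^2}\\-\epsilon\end{bmatrix}.
$$

Then $U^TV=1$, both sines equal $\epsilon$, and $\hat\lambda_1=(1-\frac32\epsilon^2)^{-1}$.

## 6. Conclusions

For positive definite $K$ and $M$ with $\lambda_k<\lambda_{k+1}$, we have derived the linear convergence of the alternative variables iteration from its stationarity conditions and the single inequality (4.3). This inequality also explains the form of the threshold (1.3). The bounds for the Ritz values follow from two standard singular value inequalities. As in the convergence analysis of [8], the subproblems are assumed to be solved exactly, and truncated inner conjugate gradient iterations are not covered.
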